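# Exact and Accelerated Convergence Rates for the Bank–Welfert–Yserentant Iteration under Definiteness on the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration of Bank, Welfert and Yserentant for symmetric saddle point systems uses a positive definite preconditioner $\hat A$ for the leading block $A$, and solves an approximate Schur complement equation with relative energy error at most $\beta<1$. Their estimate requires $A$ to be positive definite and never falls below the rate $\alpha$ of the iteration defined by $\hat A$. We require definiteness only on the kernel of the constraint. For arbitrary, possibly nonlinear, inner solvers we determine the exact worst-case asymptotic rate in terms of $\beta$ and of spectral bounds on the whole space and on the kernel. It tends to the kernel rate $\alpha_0\le\alpha$ as $\beta\to0$, even if $\alpha\ge1$, and has a closed form if $A\le\hat A$. For $A\le \hat A$ we then add two short recurrences, whose coefficients depend on $\beta$ and the spectral bounds. The resulting method converges for every $\beta<1$, at a rate governed by the square root of $\kappa=1/(1-\alpha_0)$. Among span methods this rate is optimal if $\alpha=\alpha_0$, and asymptotically optimal as $\kappa\to\infty$ if $A$ is positive semidefinite.

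**Key words.** Saddle point problems, inner and outer iterations, variable preconditioning, worst-case convergence rates.

**AMS subject classifications.** 65F10, 65F08, 65N22.

## 1. Introduction

We study two-level iterations for the linear system

$$\begin{bmatrix}A&B^t\\ B&0\end{bmatrix}\begin{bmatrix}x\\ y\end{bmatrix}=\begin{bmatrix}f\\ g\end{bmatrix}.\tag{1.1}$$

The $m\times n$ matrix $B$ has rank $m$, and the symmetric $n\times n$ matrix $A$ is positive definite on $\ker B$. The solution is then unique, although $A$ may be singular or indefinite.

Let $\hat A$ be symmetric and positive definite, and put $H=B\hat A^{-1}B^t$. A step of the method of Bank, Welfert and Yserentant [1] forms

$$\tilde x_k=x_k+\hat A^{-1}(f-Ax_k-B^ty_k),$$

computes an approximation $\hat d_k$ to the solution of

$$Hd_k=B\tilde x_k-g,\tag{1.2}$$

and sets

$$x_{k+1}=\tilde x_k-\hat A^{-1}B^t\hat d_k,\qquad y_{k+1}=y_k+\hat d_k.\tag{1.3}$$

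Write $\|y\|_H^2=(y,Hy)$. About the inner solver we assume only that

$$\|d_k-\hat d_k\|_H\le\beta\|d_k\|_H\tag{1.4}$$

for a fixed $0<\beta<1$. The solver may be nonlinear and may change from step to step, as happens with preconditioned conjugate gradients.

Let $\alpha$ be the spectral radius of $I-\hat A^{-1}A$. The main result of [1] (Theorems 2.5 and 4.3 there) says that, for $\alpha<1$ and $\beta<1/3$, every step reduces a suitable norm of the error by the factor

$$\max\Big(\alpha,\frac{2\beta}{1-\beta}\Big).\tag{1.5}$$

Tong and Sameh [17] relaxed the condition for convergence to $\alpha<1$ and $\beta<1/(1+2\alpha)$. Neither result gives a rate below $\alpha$, and the condition $\alpha<1$ forces $A$ to be positive definite. With exact inner solves, however, only the compression of $I-\hat A^{-1}A$ to $\ker B$ affects the rate; see [1, §3] and [9]. The experiments in [1] show rates below $\alpha$ even for rather crude inner solves.

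Much of the later work assumes that the inner solver is a fixed symmetric matrix. This includes the analyses of Zulehner [18], Chen and Wu [3] and Notay [13]. In that setting Schöberl and Zulehner [16] treat semidefinite matrices $A$ that are definite on the kernel, and accelerate by conjugate gradients. Salim et al. [15] and Chen and Wei [2] obtain accelerated methods for constrained convex minimization, with linear inner iterations. These results do not apply when only (1.4) is known. Nonlinear inner solvers are admitted by Hu and Zou [8] in Uzawa methods with positive definite $A$, and by Golub and Overton [6] in the Chebyshev iteration, for sufficiently small tolerances.

We describe $\hat A$ by two pairs of bounds,

$$a\,(x,\hat Ax)\le(x,(\hat A-A)x)\le b\,(x,\hat Ax),\qquad x\in\mathbb R^n,\tag{1.6}$$

$$a_0(x,\hat Ax)\le(x,(\hat A-A)x)\le b_0(x,\hat Ax),\qquad x\in\ker B,\tag{1.7}$$

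where $a\le a_0\le b_0\le b$, $a<b$ and $b_0<1$. From now on

$$\alpha=\max(|a|,|b|),\qquad \alpha_0=\max(|a_0|,|b_0|).$$

There is no restriction on the size of $\alpha$.

In section 2 we find the exact worst-case asymptotic rate $\delta$ of (1.2)–(1.3) under (1.4), (1.6) and (1.7). In section 3 we deduce, for $\alpha_0<1$, that $\delta$ never exceeds (1.5) and tends to $\alpha_0$ as $\beta\to0$. It is strictly below $\alpha$ if $\alpha_0<\alpha$ and $\beta<\alpha/(2+\alpha)$. For $a=a_0=0$, that is, for $A\le\hat A$, we obtain

$$\delta=\tfrac12\Big(\tau+\sqrt{\tau^2+4\alpha\beta}\Big),\qquad \tau=\max\big(\beta(1+\alpha),\ (1+\beta)\alpha_0-\beta(1+\alpha)\big).\tag{1.8}$$

In section 4, again for $A\le\hat A$, we modify the outer iteration so that it converges for every $\beta<1$, with no additional matrix operations. The modification requires the values of $\alpha$, $\alpha_0$ and $\beta$. Its rate is governed by the square root of the condition number on the kernel. Section 5 gives a lower bound for all span methods, which this rate attains for $\alpha=\alpha_0$ and approaches for ill-conditioned problems with semidefinite $A$. Section 6 evaluates the formulas for the Stokes data of [1].

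The tools are classical. We use a weighted small gain argument and positive real functions, as in robust control [5] [11]. Sharpness rests on the idea behind the complex stability radius [7]. The reduction to scalar functions is a form of Krein's description of self-adjoint contractive extensions [10] [4].

## 2. Determination of the Convergence Rate

We measure the error $v_k=(x_k-x,\,y_k-y)$ in the norm

$$|||(x,y)|||^2=\|x\|_{\hat A}^2+\|y\|_H^2.$$

An iteration is said to have *rate at most $\delta$* if for every $r>\delta$ there is a constant $\mathcal K$ such that

$$|||v_k|||\le\mathcal K\,r^k\,|||v_0|||,\qquad k\ge0,\tag{2.1}$$

whenever (1.4), (1.6) and (1.7) hold. The constant may depend on $r,a,b,a_0,b_0,\beta$ and on the scalar coefficients of the iteration. It must not depend on the dimensions, the matrices, the initial error or the inner solver.

With section 4 in mind, we analyze a larger class of iterations. Let $\varphi(t)=\sum\varphi_jt^j$ and $\psi(t)=\sum\psi_jt^j$ be real rational functions, analytic at $0$, with $\varphi_0\psi_0=1$. Set

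$$\begin{aligned}y_{k+1}&=y_k+\sum_{j=0}^k\psi_{k-j}\,\hat d_j,\\ x_{k+1}&=x_k+\sum_{j=0}^k\varphi_{k-j}\,\hat A^{-1}(f-Ax_j-B^ty_{j+1}).\end{aligned}\tag{2.2}$$

Here $\hat d_k$ is computed from (1.2) and (1.4), where $\tilde x_k$ is the value that $x_{k+1}$ would have for $\hat d_k=0$. Since $\varphi_0\psi_0=1$, we still have $x_{k+1}=\tilde x_k-\hat A^{-1}B^t\hat d_k$. The choice $\varphi=\psi=1$ gives (1.2)–(1.3). In general the sums can be evaluated by recurrences of fixed length, so a step of (2.2) needs only some additional vector updates.

We first simplify the coordinates. Multiply the $x$-errors by $\hat A^{1/2}$, and multiply the $y$-errors, $d_k$ and $\hat d_k$ by $H^{1/2}$. The matrix $H^{-1/2}B\hat A^{-1/2}$ has orthonormal rows. After an orthogonal change of basis we may therefore assume

$$f=0,\quad g=0,\quad \hat A=I,\quad B=[\,I\ \ 0\,],\quad H=I,\quad I-A=E=\begin{bmatrix}E_{11}&E_{12}\\E_{21}&E_{22}\end{bmatrix}.\tag{2.3}$$

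The eigenvalues of $E$ lie in $[a,b]$, and those of $E_{22}$ lie in $[a_0,b_0]$. Put $\Sigma=[a_0,b_0]\cup\{a,b\}$ and

$$S(z)=zI-E_{11}-E_{12}(zI-E_{22})^{-1}E_{21},\qquad S_\mu(z)=\frac{(z-a)(z-b)}{z-\mu},$$

with the understanding that $S_a(z)=z-b$ and $S_b(z)=z-a$.

**Lemma 2.1.** *For all complex $z\notin[a_0,b_0]$ and all complex $c$,*

$$\|I-cS(z)\|\le\max_{\mu\in\Sigma}|1-cS_\mu(z)|.$$

*Proof.* Let $u_i$ be an orthonormal basis of eigenvectors of $E_{22}$, with eigenvalues $\mu_i$, and let $w_i=E_{12}u_i$. The matrices $E-aI$ and $bI-E$ are positive semidefinite, so $w_i=0$ if $\mu_i\in\{a,b\}$. We discard these indices and define

$$N_i=\frac{w_iw_i^t}{(\mu_i-a)(b-\mu_i)},$$

$$(b-a)N_a=E_{11}-aI-\sum_i(b-\mu_i)N_i,\qquad (b-a)N_b=bI-E_{11}-\sum_i(\mu_i-a)N_i.$$

The last two matrices are Schur complements of $E-aI$ and $bI-E$. Thus all the matrices $N$ are positive semidefinite. Moreover

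$$N_a+N_b+\sum_iN_i=I,\qquad E_{11}=bN_a+aN_b+\sum_i(a+b-\mu_i)N_i.$$

Since

$$S_\mu(z)=z-(a+b-\mu)-\frac{(\mu-a)(b-\mu)}{z-\mu},$$

it follows that

$$S(z)=S_a(z)N_a+S_b(z)N_b+\sum_iS_{\mu_i}(z)N_i.$$

Finally, let $N_j$ be positive semidefinite matrices with sum $I$, and let $u,w$ be complex unit vectors. The Cauchy–Schwarz inequality gives

$$\Big|\sum_jc_j\,w^*N_ju\Big|\le\max_j|c_j|\Big(\sum_ju^*N_ju\Big)^{1/2}\Big(\sum_jw^*N_jw\Big)^{1/2}=\max_j|c_j|.$$

Applying this to $I-cS(z)$ proves the lemma. □

With the iteration (2.2) we associate the scalar functions

$$\zeta(t)=1+\frac{1-t}{t\varphi(t)},\qquad \ell_\mu(t)=1-\frac{t(1-t)}{\psi(t)}\,S_\mu(\zeta(t)).\tag{2.4}$$

**Lemma 2.2.** *Let $\delta>0$, and suppose that in the disc $|t|<1/\delta$*

1. *the functions $1/\varphi$ and $1/\psi$ are analytic;*
2. *the function $t(\zeta(t)-\mu)$ has no zero, for every $\mu\in[a_0,b_0]$;*
3. *$\beta|\ell_\mu(t)|\le1$ for every $\mu\in\Sigma$.*

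*Then (2.2) has rate at most $\delta$.*

*Proof.* Use the coordinates (2.3) and split $x_k=(\xi_k,\eta_k)$ with $\xi_k\in\mathbb R^m$. Then $\xi_{k+1}=d_k-\hat d_k$. Introduce the formal power series

$$X_1=\sum_{k\ge0}\xi_{k+1}t^k,\quad X_2=\sum_{k\ge0}\eta_{k+1}t^k,\quad Y=\sum_{k\ge0}y_{k+1}t^k,\quad D=\sum_{k\ge0}d_kt^k.$$

The equations (2.2) become

$$(1-t)Y-y_0=\psi\,(D-X_1),\qquad t(\zeta I-E)\begin{bmatrix}X_1\\X_2\end{bmatrix}+\begin{bmatrix}Y\\0\end{bmatrix}=\begin{bmatrix}P_1\\P_2\end{bmatrix},$$

where $(P_1,P_2)=Ex_0+(1/\varphi-1)x_0$. By the first two hypotheses, $\Gamma=(t\zeta I-tE_{22})^{-1}$ is analytic in the disc. Elimination gives

$$X_2=\Gamma(P_2+tE_{21}X_1),\qquad Y=P_1+tE_{12}\Gamma P_2-tS(\zeta)X_1,\tag{2.5}$$

and hence $D=LX_1+R$, where

$$L=I-\frac{t(1-t)}{\psi}S(\zeta),\qquad R=\frac{(1-t)(P_1+tE_{12}\Gamma P_2)-y_0}{\psi}.$$

The functions $tS(\zeta)$, $L$, $R$ and $\ell_\mu$ are analytic in the disc, and $\ell_\mu(0)=1-1/(\varphi_0\psi_0)=0$.

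Fix $r>\delta$. By Schwarz's lemma and Lemma 2.1,

$$\beta\|L(t)\|\le\delta/r\qquad\text{for }|t|=1/r.$$

On this circle $\|\Gamma\|$ is at most the maximum of $|t(\zeta-\mu)|^{-1}$ over $\mu\in[a_0,b_0]$. Since also $\|E\|\le\alpha$, all coefficients in (2.5) and in $R$ are bounded there by constants of the kind allowed in (2.1).

For a formal series $U=\sum u_kt^k$, let $\|U\|_N^2=\sum_{k\le N}r^{-2k}\|u_k\|^2$. If the matrix function $F$ is analytic on $|t|\le1/r$, then Parseval's identity, applied after truncating $U$, yields

$$\|FU\|_N\le\max_{|t|=1/r}\|F(t)\|\;\|U\|_N.$$

Therefore (1.4) implies

$$\|X_1\|_N\le\beta\|D\|_N\le\frac\delta r\|X_1\|_N+\mathcal K_1|||v_0|||.$$

Thus $\|X_1\|_N\le\mathcal K_1(1-\delta/r)^{-1}|||v_0|||$ for all $N$. By (2.5), bounds of the same form hold for $X_2$ and $Y$. This proves (2.1). □

For the original iteration nothing is lost in this argument.

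**Theorem 2.3.** *Let $\delta$ be the largest modulus of a root of any of the polynomials*

$$(1-\lambda)z^2(z-\mu)+\lambda(z-1)(z-a)(z-b),\qquad\mu\in[a_0,b_0],\tag{2.6}$$

$$(1-\lambda)z^2+\lambda(z-1)(z-\nu),\qquad\nu\in\{a,b\},\tag{2.7}$$

*where $\lambda$ ranges over the complex disc $|\lambda|\le\beta$.*

1. *Under (1.4), (1.6) and (1.7), the iteration (1.2)–(1.3) has rate at most $\delta$.*
2. *For every $r>\delta$ there is a norm, independent of the inner solver and lying between $|||\cdot|||$ and $\mathcal K|||\cdot|||$, in which each step multiplies the error by at most $r$.*
3. *There is a real example with $m=2$ and $n\le4$ that satisfies (1.4), (1.6) and (1.7) and has $|||v_k|||=\delta^k|||v_0|||\ne0$ for all $k$.*

*Proof.* The polynomials are monic and the parameter sets are compact, so $\delta$ is attained. It is positive, because (2.7) differs from $z^2$ for $\lambda\ne0$.

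For $\varphi=\psi=1$ we have $\zeta=1/t$. Writing $z=1/t$, we get

$$\ell_\mu=1-\frac{z-1}{z^2}S_\mu(z).\tag{2.8}$$

The polynomial (2.6) is $z^2(z-\mu)(1-\lambda\ell_\mu)$. The two polynomials (2.7) are $z^2(1-\lambda\ell_a)$ and $z^2(1-\lambda\ell_b)$. Let $|z|>\delta$. Taking $\lambda=0$ shows that $z\notin[a_0,b_0]$. For $\mu\in\Sigma$ we have $1-\lambda\ell_\mu\ne0$ whenever $|\lambda|\le\beta$, which means that $\beta|\ell_\mu|<1$. Lemma 2.2 gives the first assertion.

Condition (1.4) holds exactly when $d_k-\hat d_k=\Delta_kd_k$ for some matrix $\Delta_k$ with $\|\Delta_k\|_H\le\beta$. The step then has the form $v_{k+1}=T(\Delta_k)v_k$ with a matrix $T(\Delta_k)$. Following Rota and Strang [14], take as the norm of $v$ the supremum of

$$r^{-k}|||T(\Delta_{k-1})\cdots T(\Delta_0)v|||$$

over all $k\ge0$ and all such matrices $\Delta_j$. By (2.1), this norm has the properties in the second assertion.

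For the third assertion, suppose first that $\delta$ is attained in (2.6). Put $p=a+b-\mu$ and $\epsilon=\sqrt{(\mu-a)(b-\mu)}$. In (2.3) choose

$$B=[\,1\ \ 0\,],\qquad E=\begin{bmatrix}p&\epsilon\\ \epsilon&\mu\end{bmatrix}.$$

The eigenvalues of $E$ are $a$ and $b$. Allow complex vectors and take $\hat d=(1-\lambda)d$. The error $(\xi,\eta,y)$ is then propagated by

$$\begin{bmatrix}\lambda p&\lambda\epsilon&-\lambda\\ \epsilon&\mu&0\\(1-\lambda)p&(1-\lambda)\epsilon&\lambda\end{bmatrix}.$$

Its characteristic polynomial is

$$z^3-(\mu+\lambda(1+p))z^2+\lambda(a+b+ab)z-\lambda ab,$$

which is (2.6). If $\delta$ is attained in (2.7), take $B=1$ and $E=\nu$ instead. The error is then propagated by

$$\begin{bmatrix}\lambda\nu&-\lambda\\(1-\lambda)\nu&\lambda\end{bmatrix},$$

whose characteristic polynomial is (2.7).

In either case, start from an eigenvector whose eigenvalue has modulus $\delta$. Separating real and imaginary parts gives a real system of twice the size. There $\lambda$ acts as $|\lambda|$ times a rotation, so (1.4) holds. □

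## 3. Two Special Cases

We first take symmetric bounds, which permit a direct comparison with (1.5).

**Theorem 3.1.** *Let $-a=b=\alpha$ and $-a_0=b_0=\alpha_0<1$. For $r>\alpha_0$ put*

$$\Theta(r)=\max\Big(\alpha,\ \frac{\alpha^2-\alpha_0r}{r-\alpha_0}\Big).$$

*The rate in Theorem 2.3 satisfies $\alpha_0\le\delta\le r$ whenever*

$$\beta\le\frac{r^2}{r+(1+r)\Theta(r)}.\tag{3.1}$$

*Proof.* The choice $\lambda=0$ gives $\delta\ge\alpha_0$. By (2.8),

$$z^2\ell_\mu=z+(z-1)\theta_\mu,\qquad\theta_\mu=\frac{\alpha^2-\mu z}{z-\mu},$$

where $\theta_{\pm\alpha}=\mp\alpha$. For $|\mu|\le\alpha_0<|z|$ we have

$$|\theta_\mu|^2=\alpha^2+\frac{(\alpha^2-\mu^2)(\alpha^2-|z|^2)}{|z-\mu|^2}.$$

Thus $|\theta_\mu|\le\alpha$ if $|z|\ge\alpha$. If $|z|<\alpha$, then $|z-\mu|\ge|z|-|\mu|$ gives

$$|\theta_\mu|\le\frac{\alpha^2-|\mu||z|}{|z|-|\mu|},$$

and this bound increases with $|\mu|$. In all cases $|\theta_\mu|\le\Theta(|z|)$.

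Since $\Theta$ is nonincreasing, (3.1) implies $\beta|\ell_\mu|<1$ for $|z|>r$ and $\mu\in\Sigma$. Hence (2.6) and (2.7) have no roots with $|z|>r$. □

The right-hand side of (3.1) is positive, continuous and increasing, and $\Theta(r)=\alpha$ for $r\ge\alpha$. This has four consequences.

- Every $r$ larger than (1.5) satisfies (3.1), so $\delta$ is at most (1.5).
- If $\alpha_0<\alpha$ and $\beta<\alpha/(2+\alpha)$, then $\delta<\alpha$.
- If $\beta<1/(1+2\Theta(1))$, then $\delta<1$. For $\alpha<1$ this is the condition of [17]. For $\alpha\ge1$ it reads $\beta<(1-\alpha_0)/(1+2\alpha^2-3\alpha_0)$.
- For every $\alpha$, the rate tends to $\alpha_0$ as $\beta\to0$.

Any bounds with $\alpha_0<1$ can be enlarged to symmetric ones, so these conclusions hold for them as well.

We next consider $A\le\hat A$. This holds for symmetric Gauss–Seidel iterations, and it can always be arranged by scaling $\hat A$.

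**Theorem 3.2.** *Let $a=a_0=0$, $b=\alpha$ and $b_0=\alpha_0<1$. Then the rate in Theorem 2.3 is given by (1.8). In particular, $\delta<1$ if and only if $\beta<1/(1+2\alpha)$, also when $\alpha\ge1$.*

*Proof.* Denote the number in (1.8) by $\delta'$. The cubic (2.6) is $z$ times

$$(1-\lambda)z(z-\mu)+\lambda(z-1)(z-\alpha)=z(z-\mu)(1-\lambda\ell_\mu).\tag{3.2}$$

The quadratic (2.7) with $\nu=\alpha$ is the case $\mu=0$ of (3.2). The one with $\nu=0$ has the roots $0$ and $\lambda$. It can be ignored, because $\delta'\ge\beta(1+\alpha)$.

For $\lambda=-\beta$, the polynomial (3.2) becomes

$$z^2-\tau_\mu z-\alpha\beta,\qquad \tau_\mu=(1+\beta)\mu-\beta(1+\alpha).\tag{3.3}$$

The maximum of $|\tau_\mu|$ on $[0,\alpha_0]$ is $\tau$. Hence the largest modulus of a root in (3.3) is $\delta'$, and $\delta\ge\delta'$. At $z=\mu$ the value of (3.3) is $-\beta(1-\mu)(\alpha-\mu)\le0$, so $\delta'\ge\alpha_0$.

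Now let $r>\delta'$ and $\mu\in[0,\alpha_0]$. It remains to show that $\beta|\ell_\mu|<1$ on $|z|=r$. The function

$$z\ell_\mu=1+(\alpha-\mu)\frac{z-1}{z-\mu}\tag{3.4}$$

is constant or a Möbius map with real coefficients. Its modulus on $|z|=r$ is therefore largest at $z=r$ or $z=-r$. At both points (3.3) and $z(z-\mu)$ are positive, so $\beta\ell_\mu>-1$ there. By (3.4), we have $\ell_\mu<0$ at $z=-r$, and $\ell_\mu\le(1+\alpha)/r<1/\beta$ at $z=r$. This proves $\delta=\delta'$.

Finally, $\delta<1$ is equivalent to $\tau+\alpha\beta<1$. Since $(1+\beta)\alpha_0-\beta<1$, this reduces to $\beta(1+2\alpha)<1$. □

The worst case in Theorem 3.2 occurs for $\hat d=(1+\beta)d$. Thus (1.8) is exact even among fixed symmetric positive definite inner solvers.

## 4. An Accelerated Outer Iteration

We keep the bounds $a=a_0=0$, $b=\alpha$, $b_0=\alpha_0$, with $0<\alpha_0<1$. By Theorem 3.2 the original iteration needs a restriction on $\beta$, and its worst-case rate is at least $\alpha_0$. We now choose $\varphi$ and $\psi$ so as to remove the restriction and accelerate the convergence.

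The condition number on $\ker B$ is bounded by $\kappa=1/(1-\alpha_0)$. Put

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \rho_*=\frac{q+\beta}{1+q\beta},\tag{4.1}$$

and note that $\alpha_0=4q/(1+q)^2$. For a parameter $\gamma\in[\beta,1)$ define

$$\rho=\frac{q+\gamma}{1+q\gamma},\qquad\Omega=\frac{\rho(1-\gamma^2)}{(\rho-\gamma)(1-\gamma\rho)},\tag{4.2}$$

$$h_\gamma(s)=\frac{\alpha_0}2\Big(1+\frac{s-\gamma}{1-\gamma s}+\Omega\,\frac{1-s^2}{2s}\Big).$$

We have $(\rho-\gamma)/(1-\gamma\rho)=q$ and $\Omega(1-\rho^2)/\rho=(1-q^2)/q$. Therefore

$$h_\gamma(-1)=0,\qquad h_\gamma(1)=\alpha_0,\qquad h_\gamma(\rho)=1.\tag{4.3}$$

**Lemma 4.1.** *The equation*

$$h_\gamma(\beta/\gamma)=\alpha\tag{4.4}$$

*has a smallest solution $\gamma\in[\beta,1)$. The corresponding number $\rho<1$ has the following properties.*

1. *If $\alpha=\alpha_0$, then $\rho=\rho_*$.*
2. *If $\alpha\le1$, then*
$$\rho\le\rho_1=\tfrac12\Big(q(1-\beta)+\sqrt{q^2(1-\beta)^2+4\beta}\Big).\tag{4.5}$$
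*Moreover $\rho_1^2\le\rho_*$ and $1-\rho_1\ge q(1-\rho_*)$.*
3. *For every $\alpha\ge\alpha_0$,*
$$1-\rho\ge\frac{\alpha_0}{2(\alpha+\alpha_0)}\,(1-\rho_*).\tag{4.6}$$

*Proof.* The left-hand side of (4.4) is continuous in $\gamma$ and equals $\alpha_0$ at $\gamma=\beta$. This proves the first property.

Put $\sigma=\beta/\gamma$. Since $(\rho-\gamma)(1-\gamma\rho)\le\rho(1-\gamma)^2$, we have $\Omega\ge(1+\gamma)/(1-\gamma)$. Hence

$$h_\gamma(\sigma)-\alpha_0=\frac{\alpha_0}2(1-\sigma)\Big(\Omega\,\frac{1+\sigma}{2\sigma}-\frac{1+\gamma}{1-\beta}\Big)\ge\alpha_0\frac{(\gamma-\beta)^2}{(1-\gamma)(1-\beta)}.$$

Let $N=1+\alpha/\alpha_0$. For $1-\gamma=(1-\beta)/N$, the last expression equals $\alpha_0(N-1)^2/N$, which is at least $\alpha_0(N-2)=\alpha-\alpha_0$. Thus (4.4) has a smallest solution, and this solution satisfies $1-\gamma\ge(1-\beta)/N$. Now (4.6) follows from

$$1-\rho=\frac{(1-q)(1-\gamma)}{1+q\gamma},\qquad 1-\rho_*=\frac{(1-q)(1-\beta)}{1+q\beta}.$$

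The number $\rho$ increases with $\gamma$, and there is a value $\gamma_1\in(\beta,1)$ at which $\gamma\rho=\beta$. By (4.3), the left-hand side of (4.4) equals $1$ there. For $\alpha\le1$ the smallest solution is therefore at most $\gamma_1$. The value of $\rho$ at $\gamma_1$ solves $\rho^2=q(1-\beta)\rho+\beta$, so it is $\rho_1$. This equation gives

$$\rho_1^2\le1-(1-q)(1-\beta)\le\rho_*.$$

Together with $\rho_1\ge q$, it also gives

$$1-\rho_1=\frac{(1-q)(1-\beta)}{1+\beta/\rho_1}\ge\frac{q(1-q)(1-\beta)}{q+\beta}\ge q(1-\rho_*).\qquad\square$$

Fix $\gamma$ as in Lemma 4.1, and put $\sigma=\beta/\gamma$ and $s=\rho t$. Define

$$Z=\Omega-\frac{1+\gamma s}{1-\gamma s},\qquad V=\frac{\Omega}{\rho\sigma}\cdot\frac{(\rho-s)(1-\rho s)}{(1-\gamma s)^2}\cdot\frac{\sigma-s}{1-\sigma s},$$

where the last factor is $1$ if $\sigma=1$. For real $\mu$ let

$$W_\mu=Z+\Big(1-\frac\mu{\alpha_0}\Big)\frac{1+s}{1-s}+\frac\mu{\alpha_0}\,\frac{1-s}{1+s}.$$

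The accelerated iteration is (2.2) with

$$\zeta=\frac{\alpha_0(1-s^2)}{4s}\,(W_0-\beta^2V),\qquad \varphi=\frac{1-t}{t(\zeta-1)},\qquad \psi=t(1-t)\,\zeta\,\frac{W_\alpha-\beta^2V}{(1-\beta^2)V}.\tag{4.7}$$

These are real rational functions of $t$ whose degrees are bounded by an absolute constant. The function $\zeta$ agrees with the one in (2.4).

**Theorem 4.2.** *Let $0<\beta<1$, and let (1.4), (1.6) and (1.7) hold with $a=a_0=0$, $b_0=\alpha_0\in(0,1)$ and any $b=\alpha\ge\alpha_0$. Then (4.7) defines an iteration of the form (2.2), and this iteration has rate at most the number $\rho<1$ of Lemma 4.1.*

*Proof.* We verify the hypotheses of Lemma 2.2 in the disc $|s|<1$. Direct calculation gives

$$h_\gamma(s)-\mu=\frac{\alpha_0(1-s^2)}{4s}\,W_\mu,\qquad t(\zeta-\mu)=\frac{\alpha_0(1-s^2)}{4\rho}\,(W_\mu-\beta^2V).\tag{4.8}$$

On $|s|=1$, the definition of $\Omega$ and the relation $\beta=\gamma\sigma$ give

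$$\operatorname{Re}Z=\Omega-\frac{1-\gamma^2}{|1-\gamma s|^2}=\frac{\Omega\gamma}\rho\,\frac{|1-\rho s|^2}{|1-\gamma s|^2}=\beta|V|.\tag{4.9}$$

Both $Z$ and $V$ are analytic on the closed disc, so $\beta|V|-\operatorname{Re}Z$ is subharmonic. Hence $\beta|V|\le\operatorname{Re}Z$ throughout the disc.

We claim that for every $\mu\in\Sigma$ the function $\chi_\mu=V/W_\mu$ is analytic in $|s|<1$ and satisfies

$$\beta|\chi_\mu|\le1,\qquad \chi_\mu=1\ \text{ at }s=0,\qquad\chi_\mu=0\ \text{ at }s=\rho.\tag{4.10}$$

The value at $0$ follows from $V(0)=W_\mu(0)=\Omega$. If $0\le\mu\le\alpha_0$, then $W_\mu-Z$ is a convex combination of two functions with positive real part. Thus $\operatorname{Re}W_\mu>\beta|V|$, and the claim follows.

It remains to treat $\mu=\alpha>\alpha_0$, in which case $\sigma<1$. The function $s(1-\gamma s)(h_\gamma(s)-\alpha)$ is a cubic polynomial, and we can locate its three roots.

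- One root is $\sigma$, by (4.4).
- One lies in $(1,1/\gamma)$, because $h_\gamma(1)<\alpha$ and $h_\gamma(s)\to+\infty$ as $s\uparrow1/\gamma$.
- One lies in $(-\infty,-1)$, because $h_\gamma(-1)<\alpha$ and $h_\gamma(s)\to+\infty$ as $s\to-\infty$.

By (4.8), the only zero of $W_\alpha$ in the closed disc is therefore a simple zero at $\sigma$, while $\pm1$ are poles. The zero is cancelled by the factor $\sigma-s$ of $V$. So $\chi_\alpha$ is analytic on the closed disc, and it retains the factor $\rho-s$, even if $\sigma=\rho$. On the unit circle, away from $\pm1$, the function $W_\alpha-Z$ is purely imaginary. Hence $\beta|\chi_\alpha|\le1$ there by (4.9), and the maximum principle completes the proof of (4.10).

For $0\le\mu\le\alpha_0$, the function $W_\mu-\beta^2V=W_\mu(1-\beta^2\chi_\mu)$ has no zero in the disc. By (4.8), the second hypothesis of Lemma 2.2 holds. In particular, $t\zeta$ is analytic and has no zero.

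At $t=1$ we have $V=0$, so $\zeta=h_\gamma(\rho)=1$. Together with (4.10), this shows that

$$\frac1\varphi=\frac{t(\zeta-1)}{1-t},\qquad\frac1\psi=\frac{(1-\beta^2)\chi_\alpha}{(1-\beta^2\chi_\alpha)(1-t)\,t\zeta}$$

are analytic in the disc, and that their product is $1$ at $t=0$. Thus $\varphi$ and $\psi$ are admissible in (2.2), and the first hypothesis holds.

Finally, $S_\mu(\zeta)=\zeta(\zeta-\alpha)/(\zeta-\mu)$. From (2.4), (4.7) and (4.8) we obtain

$$\ell_\mu=1-\frac{(1-\beta^2)V}{W_\mu-\beta^2V},\qquad\text{that is,}\qquad\beta\ell_\mu=\frac{\beta-\beta\chi_\mu}{1-\beta\cdot\beta\chi_\mu}.$$

The map $w\mapsto(\beta-w)/(1-\beta w)$ preserves the closed unit disc, so (4.10) gives the third hypothesis. □

Note that

$$\frac{1+\rho_*}{1-\rho_*}=\sqrt\kappa\;\frac{1+\beta}{1-\beta}.$$

If $\alpha/\alpha_0$ is bounded, (4.6) shows that $1-\rho$ is at least of order $(1-\beta)/\sqrt\kappa$. For the original iteration, by contrast, $1-\delta\le1/\kappa$ however accurate the inner solves are.

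## 5. A Lower Bound for Span Methods

We now compare Theorem 4.2 with other ways of using the same ingredients. Write the inner solver as a map $\Psi$, so that $\Psi(c)$ approximates $H^{-1}c$. Let $\mathcal Y_0=\{0\}$, and define recursively:

- $\mathcal X_k$ is the smallest $\hat A^{-1}A$-invariant subspace that contains $\hat A^{-1}f$ and $\hat A^{-1}B^t\mathcal Y_k$;
- $\mathcal Y_{k+1}$ is the span of $\mathcal Y_k$ and all vectors $\Psi(c)$ with $c\in\operatorname{span}\{g\}+B\mathcal X_k$.

A *span method* starts from zero and produces $x_k\in\mathcal X_k$ and $y_k\in\mathcal Y_k$. Its coefficients may be chosen in any way, and it may use any number of products with $\hat A^{-1}A$ between inner solves. Every iteration (2.2) started from zero is of this type. The following example adapts the tridiagonal construction familiar from lower bounds in optimization [12].

**Theorem 5.1.** *Let $0<\alpha_0<1$ and $0<\beta<1$. There is a constant $c_0>0$, depending only on $\alpha_0$ and $\beta$, with the following property. For every $m$ there are a system with $(1-\alpha_0)\hat A\le A\le\hat A$ and a linear inner solver satisfying (1.4), such that every span method has*

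$$|||v_k|||\ge c_0\,\rho_*^k\,|||v_0|||>0,\qquad0\le k<m.$$

*Proof.* Let $J$ be the $m\times m$ shift, with $Je_i=e_{i+1}$ for $i<m$ and $Je_m=0$. Put $T_\theta=(I-\theta J)^t(I-\theta J)$. Since $J^tJ=I-e_me_m^t$,

$$T_\theta=\frac{(1-\theta)^2}4T_{-1}+\frac{(1+\theta)^2}4T_1+\frac{1-\theta^2}2e_me_m^t.\tag{5.1}$$

Take $n=2m+1$, $\hat A=I$, and

$$A=\begin{bmatrix}I&&\\&\kappa^{-1}I&\\&&\kappa^{-1/2}\end{bmatrix},\qquad B^t=\begin{bmatrix}\frac{1-\beta}2(I+J)\\[3pt]\frac{1+\beta}2(I-J)\\[3pt]\sqrt{\frac{1-\beta^2}2}\;e_m^t\end{bmatrix}.$$

By (5.1),

$$H=T_\beta,\qquad BA^{-1}B^t=\Big(\frac{1-\beta}{1-\rho_*}\Big)^2T_{\rho_*}.$$

Let the solution be $y=(1,\rho_*,\dots,\rho_*^{m-1})^t$ and $x=-A^{-1}B^ty$. Then $f=0$. Since $T_{\rho_*}y=e_1$, the vector $g$ is a multiple of $e_1$.

Choose $\Psi(c)=(I-\beta J^t)^{-1}c$. If $Hd=c$, then $d-\Psi(c)=\beta Jd$, and

$$\|Jd\|_H=\|J(I-\beta J)d\|\le\|d\|_H.$$

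So (1.4) holds.

Let $\mathcal E_k=\operatorname{span}\{e_1,\dots,e_k\}$, and suppose that $\mathcal Y_k\subset\mathcal E_k$ for some $k<m$. Then $\mathcal X_k$ is contained in the $A$-invariant space

$$\{((I+J)u,\ (I-J)w,\ 0):\ u,w\in\mathcal E_k\}.$$

The matrices $T_{\pm1}$ are tridiagonal, so $B\mathcal X_k\subset\mathcal E_{k+1}$. The matrix of $\Psi$ is upper triangular, so $\mathcal Y_{k+1}\subset\mathcal E_{k+1}$.

By induction, component $k+1$ of $y_k$ vanishes for $k<m$. The singular values of $I-\beta J$ lie in $[1-\beta,1+\beta]$. Therefore

$$|||v_k|||\ge(1-\beta)\rho_*^k,\qquad |||v_0|||^2\le(1+\kappa^2)\|y\|_H^2\le\frac{(1+\kappa^2)(1+\beta)^2}{1-\rho_*^2}.\qquad\square$$

The example satisfies the hypotheses of Theorem 4.2 for every $\alpha\ge\alpha_0$. Under those hypotheses, no span method can therefore have a rate below $\rho_*$ in the sense of (2.1). Lemma 4.1 now gives three comparisons.

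- For $\alpha=\alpha_0$, the accelerated iteration has the optimal rate.
- For positive semidefinite $A$ we may take $\alpha\le1$. The asymptotic number of inner solves per digit is then at most twice the optimal number, and the ratio tends to $1$ as $\kappa\to\infty$.
- For indefinite $A$, the gap $1-\rho$ is optimal up to the factor $2(1+\alpha/\alpha_0)$.

We have not determined the exact optimal rate for $\alpha>\alpha_0$. The solver in Theorem 5.1 is nonsymmetric, so the lower bound does not apply when the inner solver is known to be a fixed symmetric matrix.

## 6. An Application to the Stokes Equations

Suppose that (1.2) is solved by $j\ge1$ preconditioned conjugate gradient steps from zero. Let $\kappa_H>1$ bound the preconditioned condition number of $H$. The classical error estimate gives (1.4) with

$$\beta=\frac{2\omega^j}{1+\omega^{2j}}<1,\qquad\omega=\frac{\sqrt{\kappa_H}-1}{\sqrt{\kappa_H}+1}.$$

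Theorem 4.2 thus applies with any fixed number of inner steps.

For the driven cavity problem on the finest mesh, Table 5.1 of [1] reports $\alpha=0.792$, and an outer rate of $0.694$ with nearly exact inner solves. The second number estimates $\alpha_0$. Taking these as sample values and assuming $A\le\hat A$, we obtain the following rates. They are evaluations of the formulas, rounded to two digits, and not new experiments.

| $\beta$ | bound (1.5) of [1] | exact worst case (1.8) | accelerated bound (4.5) | lower bound $\rho_*$ |
|---|---|---|---|---|
| 0.1 | 0.79 | 0.70 | 0.47 | 0.38 |
| 0.2 | 0.79 | 0.70 | 0.58 | 0.46 |
| 0.5 | 2.00 | 1.22 | 0.78 | 0.69 |

*Table 6.1. Rates for $\alpha=0.792$ and $\alpha_0=0.694$.*

For $\beta\le0.2$ the worst-case rate of the original method stays within $0.01$ of $\alpha_0$. This is consistent with the observation in [1] that a few inner steps already give the rate obtained with exact inner solves. At $\beta=0.5$ the original method can diverge, while the accelerated method still has a rate below $\alpha$.
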